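# A short proof of Ibragimov's theorem on the estimation of an analytic spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian stationary sequence is observed at times $1,\dots,T$. Its variance is at most a given constant, and the restriction of its spectral density to $[a,b]$ continues analytically, with a given bound, to a bounded region $G\supset[a,b]$. Ibragimov found the order of the minimax risk in $L_p[a,b]$, $1\le p\le\infty$. We give a short proof of his theorem in which one argument yields the lower bounds for all $p$, including the critical value $p=4$. We also show that the bound on the variance, which the original statement omits, cannot in general be dropped.

## 1. Introduction.

Consider observations $X_1,\dots,X_T$ of a real Gaussian stationary sequence with mean zero and covariances

$$\mathbf E X_sX_t=\int_{-\pi}^{\pi}e^{i(s-t)\lambda}f(\lambda)\,d\lambda .$$

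The spectral density $f$ is even and nonnegative, and we extend it with period $2\pi$. It is to be estimated on $J=[a,b]$, where $-\pi\le a<b\le\pi$. With $|\cdot|_p$ denoting the norm of $L_p(J)$, the minimax risk over a class $F$ is

$$\Delta_p(T)=\inf_{\hat f}\,\sup_{f\in F}\mathbf E_f|\hat f-f|_p .$$

Here $\hat f$ ranges over jointly measurable functions of the observations and the frequency.

For classes of smoothness $\beta$ and finite $p$, this risk has order $T^{-\beta/(2\beta+1)}$. For periodic densities analytic and uniformly bounded in a strip, it has order $(\ln T/T)^{1/2}$ for every finite $p$ (see [1, Sect. 1] and the references there). Ibragimov [1], extending his work [2] on curve estimation, discovered that under analyticity in a bounded region the order changes at $p=4$.

Fix a bounded region $G\subset\mathbb C$ containing $J$, and constants $M,L>0$. Let $F$ be the class of spectral densities such that

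- **(A)** the restriction of $f$ to $J$ extends to a function analytic in $G$ and bounded there by $M$;
- **(B)** $\int_{-\pi}^{\pi}f(\lambda)\,d\lambda\le L$.

**Theorem 1.1** (Ibragimov). *As $T\to\infty$,*

$$\Delta_p(T)\asymp\begin{cases}T^{-1/2}(\ln T)^{1/2},&1\le p<4,\\ T^{-1/2}(\ln T)^{1/2}(\ln\ln T)^{1/4},&p=4,\\ T^{-1/2}(\ln T)^{1-2/p},&4<p\le\infty .\end{cases}\tag{1.1}$$

Two points in the statement need comment. First, (A) concerns only the restriction of $f$ to $J$. This is the meaning of analyticity used in [1, Sect. 3.4], and the theorem depends on it (Sect. 4.2).

Second, (B) is not written in [1]. It holds automatically, with $L=2\pi M$, if $J\cup(-J)=[-\pi,\pi]$. In every other case the theorem is false under (A) alone (Sect. 4.1). We also prove what survives without (B): the lower bounds hold a fortiori, and the upper bounds hold for each $f$ and all $T\ge T_0(f)$, with a constant independent of $f$.

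The only earlier proof we know is that of [1]. (We have not seen the later version [3].) It has three separate lower bounds. Those for $p<4$ and $p>4$ use different packings, Fano's lemma and an expansion of the likelihood. The one for $p=4$ is outlined and completed by a reference to [2].

Here we show that, with $n\asymp\ln T$, the error at each point is governed by $T^{-1/2}$ times a rescaled copy of

$$s_n(x)=\min\{n,\ n^{1/2}(1-x^2)^{-1/4}\},\qquad -1\le x\le1 .$$

The pointwise lower bounds hold under one and the same prior, so they can be integrated in any norm. The three cases of (1.1) then come from one integral. For $0\le u\le 1$ we have $s_n(1-u)\asymp\min\{n,n^{1/2}u^{-1/4}\}$, and

$$\int_0^\eta\min\{n,n^{1/2}u^{-1/4}\}^p\,du=n^{p-2}+n^{p/2}\int_{n^{-2}}^{\eta}u^{-p/4}\,du\qquad(n^{-2}\le\eta).$$

Since $s_n$ is even, it follows that for each fixed $0<\eta\le2$,

$$\|s_n\|_{L_p(1-\eta,1)}\asymp\rho_p(n):=\begin{cases}n^{1/2},&1\le p<4,\\ n^{1/2}(\ln n)^{1/4},&p=4,\\ n^{1-2/p},&4<p\le\infty.\end{cases}\tag{1.2}$$

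Thus (1.1) says that $\Delta_p(T)\asymp T^{-1/2}\rho_p(\ln T)$.

The ingredients are not new, and the simplification lies in their combination. The estimator is that of [1], computed on a slightly shorter interval. The comparison of moments of quadratic forms and the reduction of $p=\infty$ to finite $p$ also follow [1]. Lemmas 2.1 and 3.1 reprove classical polynomial inequalities, chiefly the estimate of the Christoffel function [4], whose role in the variance of polynomial estimators is well known [5], [6]. The two-point inequality is Le Cam's, and combining such inequalities under one prior is in the spirit of Assouad's lemma (for both see [7, Ch. 2]). Integrating them along shifts of a prior is the idea of the Ziv–Zakai bounds [8].

Sections 2 and 3 prove the theorem, and Section 4 discusses conditions (A) and (B). The continuous time results of [1] are not treated. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $T$, $n$, $f$ or the point under consideration.

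## 2. Proof of Theorem 1.1. Upper bounds.

**2.1.** We use Bernstein's approximation theorem [9, Theorem 8.2]: a function analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semi-axes $e^\gamma>1$ differs on $[-1,1]$ by at most $2Me^{-\gamma n}/(e^\gamma-1)$ from a polynomial of degree at most $n$.

After the affine map of $J$ onto $[-1,1]$, the region $G$ contains such an ellipse. Fix its $\gamma$ and put $n=\lceil\gamma^{-1}\ln T\rceil$. Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$. For each $f$ satisfying (A) there is then $P\in\mathcal P_n$ with

$$|f-P|_\infty\le C/T.\tag{2.1}$$

Put $\delta=T^{-1/8}$ and $J'=[a+\delta,b-\delta]$, and write $\|\cdot\|_{J'}$ for the norm of $L_2(J')$. The periodogram is

$$I_T(\lambda)=|d(\lambda)|^2,\qquad d(\lambda)=(2\pi T)^{-1/2}\sum_{t=1}^TX_te^{it\lambda}.$$

Our estimator $f_T$ is the polynomial in $\mathcal P_n$ nearest to $I_T$ in $L_2(J')$.

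**Theorem 2.1.** *Let $1\le p\le\infty$ and let $T$ be sufficiently large. If $f$ satisfies (A) and $\int_{-\pi}^\pi f\le T^{1/4}$, then*

$$\mathbf E_f|f_T-f|_p\le CT^{-1/2}\rho_p(n).$$

*The constant and the threshold for $T$ depend only on $J,G,M,p$.*

For $T\ge L^4$ this applies to every $f\in F$ and gives the upper bounds in (1.1). The proof rests on two lemmas.

**2.2.** In the first lemma $\|\cdot\|_p$ is the norm of $L_p(-1,1)$.

**Lemma 2.1.** *For $n\ge1$, $Q\in\mathcal P_n$, $x\in[-1,1]$ and $z\in\mathbb C$,*

$$|Q(x)|\le3s_n(x)\|Q\|_2,\tag{2.2}$$

$$\|Q\|_\infty\le2n^{1/3}\|Q\|_6,\tag{2.3}$$

$$|Q(z)|\le(n+1)(2|z|+1)^n\|Q\|_1 .\tag{2.4}$$

*Proof.* A polynomial $R$ of degree less than $k$ can be written as $R=\sum_{j=1}^k\beta_jU_{j-1}$, where $U_{j-1}(\cos t)=\sin jt/\sin t$ and

$$|\beta_j|=\frac2\pi\Big|\int_0^\pi R(\cos t)\sin t\,\sin jt\,dt\Big|\le\|R\|_1 .$$

Since $|U_{j-1}(x)|\le\min\{j,(1-x^2)^{-1/2}\}$, we get $|R(x)|\le s_k(x)^2\|R\|_1$. Taking $R=Q^2$, $k=3n$ gives (2.2), and taking $R=Q^6$, $k=7n$ gives (2.3).

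The recurrence $U_{j+1}=2zU_j-U_{j-1}$ yields $|U_j(z)|\le(2|z|+1)^j$. Taking $R=Q$, $k=n+1$ then gives (2.4). ∎

**2.3.** The second lemma contains all that we need about the periodogram.

**Lemma 2.2.** *Under the conditions of Theorem 2.1, for every real $g\in L_2(J')$ and $1\le q<\infty$,*

$$\Big(\mathbf E\Big|\int_{J'}g\,(I_T-f)\,d\lambda\Big|^q\Big)^{1/q}\le C_qT^{-1/2}\|g\|_{J'}.$$

*Proof.* Let $D(u)=(2\pi T)^{-1/2}\sum_{t=1}^Te^{itu}$. Then $\int_{-\pi}^\pi|D|^2=1$, and $|D(u)|^2\le2/(Tu^2)$ for $|u|\le\pi$. In particular $|D(u)|^2\le2T^{-3/4}$ for $\delta\le|u|\le\pi$. Put

$$K(\lambda,\mu)=\mathbf E\,d(\lambda)\overline{d(\mu)}=\int_{-\pi}^\pi D(\lambda-\nu)\overline{D(\mu-\nu)}f(\nu)\,d\nu .$$

*Bias.* By Cauchy's estimate, $|f'|\le C$ on $J$. For $\lambda\in J'$, splitting the integral at $|u|=\delta$ gives

$$\begin{aligned}|\mathbf EI_T(\lambda)-f(\lambda)|&\le\int_{-\pi}^\pi|D(u)|^2\,|f(\lambda-u)-f(\lambda)|\,du\\&\le C\int_{-\pi}^\pi|u|\,|D(u)|^2du+2T^{-3/4}(T^{1/4}+2\pi M)\le CT^{-1/2}.\end{aligned}$$

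The last step uses $\int|u||D|^2\le(\int u^2|D|^2)^{1/2}$. It remains to treat $Y=\int_{J'}g\,(I_T-\mathbf EI_T)\,d\lambda$.

*Variance.* Write $K=K_1+K_2$, where $K_1$ is the integral over $\{f\le M\}$ and $K_2$ is the integral over $\{f>M\}$. By Bessel's inequality,

$$\int_{-\pi}^\pi|K_1(\lambda,\mu)|^2d\mu=\frac1T\sum_{t=1}^T\Big|\int_{\{f\le M\}}e^{it\nu}D(\lambda-\nu)f(\nu)\,d\nu\Big|^2\le\frac{2\pi M^2}T .$$

The set $\{f>M\}$ lies at distance at least $\delta$, modulo $2\pi$, from $J'\cup(-J')$. For $\lambda,\mu\in J'\cup(-J')$ we therefore have $|K_2(\lambda,\mu)|\le2T^{-3/4}T^{1/4}=2T^{-1/2}$.

The formula for Gaussian fourth moments gives

$$\Gamma(\lambda,\mu):=\operatorname{cov}(I_T(\lambda),I_T(\mu))=|K(\lambda,\mu)|^2+|K(\lambda,-\mu)|^2 .$$

Thus $\Gamma$ is symmetric and nonnegative, and $\int_{J'}\Gamma(\lambda,\mu)\,d\mu\le C/T$ for $\lambda\in J'$. Using $2g(\lambda)g(\mu)\le g(\lambda)^2+g(\mu)^2$, we obtain

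$$\sigma^2:=\mathbf EY^2=\int_{J'}\int_{J'}g(\lambda)g(\mu)\Gamma(\lambda,\mu)\,d\lambda\,d\mu\le CT^{-1}\|g\|_{J'}^2 .$$

*Higher moments.* We may assume $\sigma>0$. As a centred Gaussian quadratic form, $Y$ has the law of $\sum\kappa_j(\xi_j^2-1)$, with independent standard normal $\xi_j$ and $2\sum\kappa_j^2=\sigma^2$. The elementary inequality

$$v-\ln(1+v)\le v^2,\qquad|v|\le1/2,\tag{2.5}$$

shows that $\mathbf Ee^{u(\xi_j^2-1)}=e^{-u}(1-2u)^{-1/2}\le e^{2u^2}$ for $|u|\le1/4$. Hence $\mathbf Ee^{\pm Y/(4\sigma)}\le e^{1/16}$, and so $\mathbf E|Y|^q\le C_q\sigma^q$. ∎

**2.4.** *Proof of Theorem 2.1.* Let $w(x)=s_n\big((2x-a-b)/(b-a)\big)$ for $x\in J$. By (2.2), every $Q\in\mathcal P_n$ satisfies $|Q(x)|\le Cw(x)|Q|_2$. Since $w\le n$, for large $T$ we have

$$\int_{J\setminus J'}Q^2\le C\delta n^2|Q|_2^2\le\tfrac12|Q|_2^2 .$$

Therefore $|Q(x)|\le Cw(x)\|Q\|_{J'}$ for all $x\in J$. By the Riesz representation there is $g_x\in\mathcal P_n$ such that

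$$Q(x)=\int_{J'}g_xQ\quad\text{for all }Q\in\mathcal P_n,\qquad\|g_x\|_{J'}\le Cw(x).$$

As $I_T-f_T$ is orthogonal to $g_x$ in $L_2(J')$,

$$f_T(x)-P(x)=\int_{J'}g_x(I_T-f)+\int_{J'}g_x(f-P).$$

Lemma 2.2 and (2.1) now give

$$\big(\mathbf E|f_T(x)-P(x)|^q\big)^{1/q}\le C_qT^{-1/2}w(x),\qquad x\in J.\tag{2.6}$$

For $p<\infty$, Jensen's inequality and (1.2) yield

$$\mathbf E|f_T-P|_p\le\Big(\int_J\mathbf E|f_T(x)-P(x)|^p\,dx\Big)^{1/p}\le CT^{-1/2}\rho_p(n).$$

For $p=\infty$, (2.3) and the case $p=6$ yield

$$\mathbf E|f_T-P|_\infty\le Cn^{1/3}\,\mathbf E|f_T-P|_6\le CT^{-1/2}n .$$

By (2.1) we may replace $P$ by $f$ in both bounds. ∎

## 3. Lower bounds.

**Theorem 3.1.** *For $1\le p\le\infty$ and all sufficiently large $T$, we have $\Delta_p(T)\ge cT^{-1/2}\rho_p(\ln T)$.*

**3.1.** We first show that (2.2) is sharp at every point, even among even polynomials.

**Lemma 3.1.** *For $n\ge1$ and $x\in[-1,1]$ there is a real even polynomial $Q$ of degree less than $2n$ with $Q(x)\ge1$ and $\int_{-1}^1Q^2\le Cs_n(x)^{-2}$.*

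*Proof.* Write $x=\cos\tau$ with $0\le\tau\le\pi$, and let $\Phi(u)=\big(\sin nu/(n\sin u)\big)^2$. This Fejér kernel is a linear combination of $\cos2ju$, $0\le j<n$. Hence

$$Q(\cos t)=\Phi(t-\tau)+\Phi(t+\tau)$$

defines an even polynomial of degree less than $2n$, and $Q(x)\ge\Phi(0)=1$.

Both $\Phi$ and $|\sin|$ have period $\pi$. Moreover $|\sin(u\pm\tau)|\le\sin\tau+|u|$, and $\Phi(u)\le\min\{1,C(nu)^{-2}\}$ for $|u|\le\pi/2$. Consequently

$$\int_0^\pi Q(\cos t)^2\sin t\,dt\le4\int_{-\pi/2}^{\pi/2}\Phi(u)^2(\sin\tau+|u|)\,du\le C\Big(\frac{\sin\tau}n+\frac1{n^2}\Big)\le\frac C{s_n(x)^2}.\qquad∎$$

**3.2.** Next we check that densities at distance of order $T^{-1/2}$ cannot be reliably distinguished. Let $\mathbf P_f$ be the law of $(X_1,\dots,X_T)$, and let $\Sigma_f$ be its covariance matrix.

**Lemma 3.2.** *Let $f,g$ be spectral densities with $g\ge m/2>0$ and $\int_{-\pi}^\pi(f-g)^2\le m^2/(4T)$. Then $\int\min(d\mathbf P_f,d\mathbf P_g)\ge1/2$.*

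*Proof.* The eigenvalues of $\Sigma_g$ are at least $\pi m$. Each diagonal of $\Sigma_f-\Sigma_g$ has at most $T$ entries, so Parseval's identity bounds the Hilbert–Schmidt norm:

$$\|\Sigma_f-\Sigma_g\|_{HS}^2\le2\pi T\int_{-\pi}^\pi(f-g)^2\le\pi m^2/2 .$$

The eigenvalues $v_j$ of $\Sigma_g^{-1/2}(\Sigma_f-\Sigma_g)\Sigma_g^{-1/2}$ therefore satisfy $\sum v_j^2\le1/(2\pi)<1/4$. By (2.5), the Kullback–Leibler divergence is

$$\mathrm{KL}(\mathbf P_f,\mathbf P_g)=\tfrac12\sum_j\big(v_j-\ln(1+v_j)\big)\le\tfrac18 .$$

Pinsker's inequality $1-\int\min(d\mathbf P_f,d\mathbf P_g)\le(\mathrm{KL}/2)^{1/2}$ [7, Lemma 2.5] completes the proof. ∎

**3.3.** *Proof of Theorem 3.1.* Since $f$ is even, replacing $(J,G)$ by $(-J,-G)$ does not change the problem. We may therefore assume $|a|\le b$, so that $J\subset[-b,b]$.

*The prior.* Let $H$ be the $n$-dimensional space of real even polynomials of degree less than $2n$, with the norm $\|\cdot\|$ of $L_2(-b,b)$. By (2.4) and the boundedness of $G$, there is $A>1$, independent of $n$, such that

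$$|Q(z)|\le A^n\|Q\|,\qquad Q\in H,\quad z\in G\cup[-b,b].$$

In this section we take $n=\lfloor\ln T/(8\ln A)\rfloor$, so that $A^n\le T^{1/8}$. Put $m=\frac12\min\{M,L/(2\pi)\}$ and

$$B=\{Q\in H:\|Q\|\le T^{-1/4}\},\qquad f_Q=m+Q\,\mathbf 1_{[-b,b]} .$$

For $Q\in B$ and large $T$ we have $|Q|\le T^{-1/8}\le m/2$ on $G\cup[-b,b]$. Hence $f_Q\in F$ and $f_Q\ge m/2$. The prior is the uniform distribution on $B$. Given an estimator $\hat f$, define for $x\in J$

$$r(Q,x)=\mathbf E_{f_Q}|\hat f(x)-f_Q(x)|,\qquad\bar r(x)=\frac1{\operatorname{vol}B}\int_Br(Q,x)\,dQ .$$

*The risk at a point.* Fix $x\in J$ and let $\varepsilon=m/(2\sqrt T)$. Rescaling Lemma 3.1 gives $h\in H$ with

$$\|h\|=\varepsilon,\qquad h(x)\ge c\,\varepsilon\,s_n(x/b).$$

Let $B'\subset H$ be the ball of radius $T^{-1/4}-\varepsilon$ centred at zero. Both $B'$ and $B'+h$ lie in $B$, and for large $T$

$$\frac{\operatorname{vol}B'}{\operatorname{vol}B}=(1-\varepsilon T^{1/4})^n\ge1-n\varepsilon T^{1/4}\ge\frac12 .$$

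For $Q\in B'$, the triangle inequality and Lemma 3.2 give

$$r(Q,x)+r(Q+h,x)\ge h(x)\int\min(d\mathbf P_{f_Q},d\mathbf P_{f_{Q+h}})\ge\frac{h(x)}2 .$$

Integrate this over $Q\in B'$. Each term on the left contributes at most $\bar r(x)\operatorname{vol}B$, so

$$\bar r(x)\ge\frac{h(x)}8\ge cT^{-1/2}s_n(x/b).\tag{3.1}$$

*The risk in $L_p$.* The shift $h$ depends on $x$, but the prior does not. Minkowski's integral inequality, valid for all $1\le p\le\infty$, therefore gives

$$\sup_{f\in F}\mathbf E_f|\hat f-f|_p\ge\frac1{\operatorname{vol}B}\int_B\mathbf E_{f_Q}|\hat f-f_Q|_p\,dQ\ge|\bar r|_p\ge cT^{-1/2}\rho_p(n).$$

The last step is (3.1) together with (1.2) for $\eta=1-a/b$. Since $n\asymp\ln T$, this proves Theorem 3.1. Together with Theorem 2.1 it proves Theorem 1.1. ∎

## 4. Remarks on the class $F$.

These remarks concern the statement of Theorem 1.1 and are not used in its proof.

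**4.1.** *If $J\cup(-J)\ne[-\pi,\pi]$ and (B) is dropped, then $\Delta_p(T)$ does not tend to zero.*

Choose a nonempty symmetric open set $U\subset(-\pi,\pi)$ disjoint from $J$. The densities $f_0=N\mathbf 1_U$ and $f_1=M+N\mathbf 1_U$ satisfy (A) for every $N>0$. The matrix $\Sigma_{\mathbf 1_U}$ is positive definite, because a nonzero trigonometric polynomial cannot vanish on $U$.

Fix $T$ and let $N\to\infty$. Under either density, the law of $N^{-1/2}(X_1,\dots,X_T)$ converges in total variation to the centred Gaussian law with covariance $\Sigma_{\mathbf 1_U}$. Thus $\int\min(d\mathbf P_{f_0},d\mathbf P_{f_1})\to1$. The two-point inequality used in Sect. 3.3 then gives, for every $T$,

$$\Delta_p(T)\ge\tfrac12|f_1-f_0|_p=\tfrac12M(b-a)^{1/p}.$$

**4.2.** *Let $-\pi<a<b<\pi$, and strengthen (A) by requiring $f$ to agree with its analytic continuation on all of $G\cap[-\pi,\pi]$. Then $\Delta_p(T)\le C(\ln T/T)^{1/2}$ for every finite $p$, so (1.1) fails for $4\le p<\infty$.*

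Indeed, apply Section 2 to a closed interval in $G\cap[-\pi,\pi]$ that contains $J$ in its interior. The corresponding function $w$ is at most $Cn^{1/2}$ on $J$, and the claim follows from (2.6) and (2.1).

**4.3.** *Theorem 1.1 remains true if the densities in $F$ are also required to be continuous.*

Only the lower bound for $b<\pi$ needs a change. For $b<|\lambda|\le\pi$, redefine

$$f_Q(\lambda)=m+Q(b)\max\{0,\,1-n^2(|\lambda|-b)\}.$$

By (2.2), $\int(f_{Q+h}-f_Q)^2\le\|h\|^2+2n^{-2}h(b)^2\le C\|h\|^2$. The argument of Sect. 3.3 applies once $\varepsilon$ is decreased by a constant factor.

## References

1. I. Ibragimov, *Estimation of analytic spectral density of Gaussian stationary processes*, preprint, February 1998.
2. I. Ibragimov, *On estimation of analytic functions*, Studia Sci. Math. Hungar. **34** (1998).
3. I. Ibragimov, *Estimation of analytic spectral density of Gaussian stationary processes*, in: Parametric and Semiparametric Models with Applications to Reliability, Survival Analysis, and Quality of Life, Birkhäuser, Boston, 2004.
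4. P. Nevai, *Géza Freud, orthogonal polynomials and Christoffel functions. A case study*, J. Approx. Theory **48** (1986), 3–167.
5. T. Matsuda, Y. Nakatsukasa, *Polynomial approximation of noisy functions*, arXiv:2410.02317 (2024).
6. K. Bertin, N. Klutchnikoff, *A minimax theory for pointwise density estimation on geometrically complex domains*, arXiv:2611.38359 (2026).
7. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
8. K. L. Bell, Y. Steinberg, Y. Ephraim, H. L. Van Trees, *Extended Ziv–Zakai lower bound for vector parameter estimation*, IEEE Trans. Inform. Theory **43** (1997), 624–637.
9. L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.
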